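# Three Samples Are Not Enough: On the Limits of Causal Discovery in Exchangeable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Tóth, Schölkopf and Huszár showed that exchangeable data with independent causal mechanisms identify the causal graph under faithfulness, and gave an algorithm that uses two samples per environment. We ask whether this guarantee can be made uniform, computationally efficient, or free of faithfulness when the strength of every edge varies substantially between environments. With two or three samples per environment, all three improvements are impossible. We first construct a fork and a collider with identical three-sample laws. We then construct faithful processes on polytrees, with $d$ nodes and in-degree $k$, that $O(\log d)$ environments tell apart. Learning them from triples nevertheless takes $d^{\Omega(k)}$ statistical queries and is as hard as learning sparse parities with noise. Finally, we show that a fourth sample removes all three obstacles. Without faithfulness, $O(\log d)$ environments then yield the Markov equivalence class of any graph of bounded in-degree in time $O(d^3\log^2 d)$.

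## 1 Introduction

Many data sets consist of a large number of small groups, or environments. Guo et al. (2023) model such data by drawing each causal mechanism afresh and independently in every environment. They prove that conditional independences across the samples of an environment determine the causal graph, provided the process is faithful. Their algorithm needs two samples per environment and an unspecified, sufficiently large number of environments.

One would like to replace faithfulness by a quantitative assumption about the mechanisms. A natural candidate is that each edge has a random weight whose variance is bounded below. Cancellations between paths should not survive such variation, and neither should the parity functions that make structure learning hard. For example, let $Y\in\{\pm1\}$ depend on some of the independent uniform signs $X_1,\dots,X_d$. Two samples per environment estimate the mean squared within-environment correlation of $Y$ and $X_j$. Random weights make this quantity large for every parent, and it vanishes for every other $X_j$.

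For general graphs, we show that this hope fails with two or three samples per environment and is realized with four. We make three contributions:

- **A fork that equals a collider** (§3). Two processes with random edge weights and Markov inequivalent graphs have the same three-sample law. Even under faithfulness, no number of three-sample environments gives a uniform guarantee.
- **A computational lower bound** (§3). With three samples per environment, the parents of a node can be hidden among its children. Finding them is statistically easy, but as hard as sparse parity with noise.
- **A matching upper bound** (§4, §5). Four samples per environment give the Markov equivalence class from an optimal $O(\log d)$ environments. The exponent of the running time does not depend on the in-degree.

Section 6 discusses related work. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Causal graphs

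Let $\mathcal G$ be a directed acyclic graph (DAG) on variables $X_1,\dots,X_d$, each taking finitely many and at least two values. Write $\mathrm{PA}_i$ for the parents of node $i$. A *mechanism* is a conditional probability table $\theta_i(y\mid x_{\mathrm{PA}_i})$, and we put $p_\theta(x)=\prod_i\theta_i(x_i\mid x_{\mathrm{PA}_i})$.

Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). A *polytree* is a DAG whose skeleton is a tree.

### 2.2 Exchangeable processes

An *independent causal mechanism (ICM) process* for $\mathcal G$ draws independent mechanisms $\theta_1,\dots,\theta_d$, followed by i.i.d. samples from $p_\theta$. We write $X_{i;r}$ for variable $i$ in sample $r$. The *$N$-sample law* is $\mathbb E[p_\theta^{\otimes N}]$. Each environment contributes one independent draw from this law.

The graph $\mathrm{ICM}(\mathcal G)$ has one copy of $\mathcal G$ per sample, with bidirected edges joining the copies of each variable. Every ICM process is Markov to it. The process is *faithful* if all its conditional independences among finite sets of variables are m-separations of $\mathrm{ICM}(\mathcal G)$. Guo et al. (2023, Theorem 5) show that the conditional independences of a faithful process determine $\mathcal G$.

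**Definition 1 (Smoothed process).** Let $0<\alpha,\sigma\le1$. An ICM process is *$(\alpha,\sigma)$-smoothed* if every table entry is at least $\alpha$ almost surely, and

$$\theta_i(y\mid x_{\mathrm{PA}_i})=\beta_i(y\mid x_{\mathrm{PA}_i})+\sum_{j\in \mathrm{PA}_i}\xi_{ij}\,u_{ij}(y)\,\varphi_{ij}(x_j),$$

where:

1. the random tables $\beta_i$ and weights $\xi_{ij}$ are mutually independent, and $\operatorname{Var}\xi_{ij}\ge\sigma^2$;
2. $\varphi_{ij}$ is a fixed map onto $\{\pm1\}$;
3. $u_{ij}$ is a fixed function with $\sum_y u_{ij}(y)=0$ and $|u_{ij}(y)|\ge1$ for all $y$.

Informally, the mechanisms are arbitrary, except that each edge carries one additional random coefficient. The learner knows $\alpha$, $\sigma$ and a bound $k$ on the in-degree. It knows neither the priors nor the functions $u_{ij},\varphi_{ij}$.

## 3 Three-Sample Impossibility Theorems

We begin with three variables.

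**Theorem 1 (Three variables).** *There are $\alpha,\sigma>0$ and two $(\alpha,\sigma)$-smoothed processes on $A,B\in\{\pm1\}$ and $W\in\{\pm1\}^2$, with graphs*

$$A\leftarrow W\to B\qquad\text{and}\qquad A\to W\leftarrow B,$$

*in which every mechanism varies and whose three-sample laws are equal. For every $\zeta>0$, the two graphs also have faithful $(\alpha,\sigma)$-smoothed processes whose three-sample laws are within $\zeta$ in total variation.*

Informally, triples cannot tell whether $W$ is the common cause or the common effect of $A$ and $B$. The first statement shows that faithfulness cannot be dropped. The second shows that assuming it gives no uniform guarantee. With $n$ environments the two data distributions are within $n\zeta$, so for every $n$, every procedure has worst-case error probability at least $1/2$. The variability $\sigma$ stays fixed as $\zeta\to0$.

The construction has two steps. We find a prior for a single edge whose three-sample law is unchanged when the edge is reversed. We then replace a product of such edges by a mechanism that has independent additive weights and the same moments up to order three.

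For two samples, the regime of the Causal-de-Finetti algorithm, even priors with full-dimensional densities do not help.

**Proposition 1.** *On the same variables, the fork $A\leftarrow W\to B$ and the complete DAG with order $A,B,W$ have smoothed processes with equal two-sample laws, in which every mechanism has a bounded Lebesgue density on the space of all its tables.*

We next turn to many variables, where the obstacle is computational. A *statistical query* of tolerance $\tau$ submits a $[-1,1]$-valued function of one environment's samples and receives its mean up to an error of $\tau$ (Kearns, 1998). A *noisy parity example* with secret $\ell\in[m]^k$ is a pair $(x,y)$. Here $x$ is uniform in $\{\pm1\}^{k\times m}$, and $y$ is $\prod_t x_{t,\ell_t}$, negated independently with probability $1/4$.

**Theorem 2 (Many variables).** *For every $k\ge2$ there are $\alpha,\sigma>0$ with the following property. For all $m\ge2$ and $\zeta>0$ there are faithful $(\alpha,\sigma)$-smoothed processes $P_\ell$, $\ell\in[m]^k$, on $d=km+1$ variables. Their graphs are polytrees of in-degree $k$, are distinct, and are each alone in their Markov equivalence class. Moreover:*

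1. *Exhaustive search recovers $\ell$ with probability at least $2/3$ from $O_k(\log d)$ environments, using one sample from each.*
2. *Any algorithm that recovers every $\ell$ with probability at least $2/3$, by statistical queries of tolerance $\tau\ge4\zeta$ to the three-sample law, makes at least $\tau^2m^k/12$ queries.*
3. *A randomized map, independent of $\ell$ and running in time $O_k(d)$, turns a noisy parity example with secret $\ell$ into three samples whose law is within $\zeta$ of the three-sample law of $P_\ell$.*

Take $\zeta=2^{-d}$. By part 3, a three-sample learner running in time $d^{o(k)}$ would learn $k$-sparse parities with noise in time $d^{o(k)}$. The block form of the secret loses nothing: a random partition into $k$ equal blocks separates the relevant bits with probability at least $k!/k^k$, and candidate secrets can be checked. The best known algorithms for this problem take time $d^{\Omega(k)}$ (Valiant, 2015). Part 2 needs no hardness assumption.

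## 4 Identifiability from Four Samples

Now suppose each environment supplies four samples. For a set $C$ of nodes, let $E_C$ be the event that all four samples agree on $C$. For nodes $a,b$, let $E'$ be the intersection of $E_C$ with $\{X_{a;1}=X_{a;2},\ X_{a;3}=X_{a;4}\}$. Define

$$\Delta(a,b\mid C)=\mathbb P(E',\,X_{b;1}=X_{b;2},\,X_{b;3}=X_{b;4})-\mathbb P(E',\,X_{b;1}=X_{b;3},\,X_{b;2}=X_{b;4}).$$

For a matrix $M$, let $\mathrm{mn}(M)$ be the sum of the squares of its $2\times2$ minors. Expanding the squares gives

$$\Delta(a,b\mid C)=2\,\mathbb E\sum_s \mathrm{mn}\big(p_\theta(X_a=\cdot\,,X_b=\cdot\,,X_C=s)\big).\tag{1}$$

Thus $\Delta$ vanishes when $X_a\perp X_b\mid X_C$ holds within almost every environment.

**Lemma 1.** *Consider an $(\alpha,\sigma)$-smoothed process, distinct nodes $a,b\notin C$, and $|C|\le k$. If $a$ and $b$ are adjacent or have a common child in $C$, then $\Delta(a,b\mid C)\ge\gamma:=\sigma^4\alpha^{4k+6}$.*

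These dependences determine the skeleton and the v-structures. Searching over all sets $C$ would take about $d^k$ steps, but that search can be avoided.

**Theorem 3 (Four samples).** *For all $k,\alpha,\sigma$ there are a constant $K$ and a randomized algorithm with the following property. Take any $(\alpha,\sigma)$-smoothed process whose DAG has $d\ge2$ nodes and in-degree at most $k$. Given $\lceil K\log(d/\delta)\rceil$ environments with four samples each, the algorithm runs in time $Kd^3\log^2(d/\delta)$ and returns a Markov equivalent DAG with probability at least $1-\delta$.*

No faithfulness or bound on the out-degree is assumed. On the processes of Theorem 2, the algorithm returns the graph itself.

**Optimality.** Theorems 1 and 2 show that four cannot be lowered. The number of environments is also optimal in $d$ when $\alpha,\sigma\le1/4$. For even $d$ there are $(d-1)!!$ perfect matchings on binary variables, but only $2^{4dn}$ data sets, so $n=\Omega(\log d)$ environments are necessary.

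Smoothing alone cannot give more than the equivalence class in general. If $X$ is a uniform sign and $\theta(y\mid x)=\frac12+\xi xy$, then every environment is symmetric in $X$ and $Y$.

## 5 Structure Learning from Four-Sample Environments

The algorithm repeatedly finds a node that can serve as a sink, records its parents, and removes it. Lemma 1 lets us verify a proposed parent set. The difficulty is to find one, since a sink may be strongly dependent on almost every other node.

We reduce the candidates by random conditioning. Fix a node $i$ and a nonempty set $J$ of its non-descendants, with $i\notin J$. For a tuple $S$ of elements of $J$, put

$$D(j\mid S)=\frac{\Delta(i,j\mid S)}{\mathbb P(E_S)},\qquad \mu(j\mid S)=\min_z\ \mathbb P\big((X_{j;1},\dots,X_{j;4})=z\mid E_S\big).$$

Set $\lambda=\sigma^2\alpha^7$, $T=\lceil(32\alpha^{-3/2}/\lambda)^4\rceil$ and $L=\alpha^{-8-3T}$.

**Lemma 2.** *In an $(\alpha,\sigma)$-smoothed process, the following hold.*

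1. *For every $S$, each parent $j\in J$ of $i$ has $D(j\mid S)\ge2\lambda$ or $\mu(j\mid S)<\alpha^4/4$.*
2. *If $S$ has length at most $T$, at most $L$ nodes $j$ have $\mu(j\mid S)\le\alpha^4/2$.*
3. *Draw $t$ uniformly from $\{0,\dots,T-1\}$ and $S$ uniformly from $J^t$. With probability at least $p_0:=\alpha^{3T}/(2T)$, the average of $D(j\mid S)$ over $j\in J$ is at most $\lambda/8$.*

Informally, once all four samples agree on a few random candidates, most other candidates become nearly independent of $X_i$. A true parent either stays dependent or belongs to a bounded list of exceptions. Each round therefore has a constant chance of halving a large candidate set, and never loses a parent. Appendix D gives the full procedure.

## 6 Discussion

**Causal exchangeability.** Reizinger et al. (2025) weaken the variability required by Guo et al. (2023) for identification. Guo et al. (2024) extend the framework to causal effects. Montagna and Locatello (2026) study the opposite regime of a few large environments.

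Dirichlet priors are known to have independent mechanisms for all DAGs in one equivalence class (Heckerman et al., 1995), and our reversible edge is a three-sample analogue of that fact. Theorem 1 goes further by confusing inequivalent graphs. Sharp group-size thresholds for finite mixtures appear in Vandermeulen and Scott (2019).

**Causal structure learning.** Robins et al. (2003) showed that faithfulness does not give uniform consistency for i.i.d. data. Theorem 1 shows that this failure survives random edge weights of fixed variance, and Theorem 3 shows where it stops. Monés et al. (2026) prove lower bounds on the number of conditional independence tests. Theorem 2 covers arbitrary statistical queries.

Our upper bound builds on three existing ideas. Statistic (1) is a variant of the degree-four statistics of Canonne et al. (2018) and Neykov et al. (2021). The elimination step adapts the removable variables of Mokhtarian et al. (2021). Lemma 2(3) is a version of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). It needs a different proof because conditioning on agreement reweights both the environments and the conditioned values.

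**Relations to learning theory.** Noisy parity is a standard source of hardness for graphical models (Bresler et al., 2014), and our query bound uses the orthogonality argument of Blum et al. (1994). Correlated examples (Bshouty et al., 2005) and random perturbations (Kalai et al., 2009; Chandrasekaran and Klivans, 2025) each remove this hardness for juntas. Theorem 2 shows that it persists in causal discovery when both are present.

**Conclusion.** For smoothed ICM processes, four is the least number of samples per environment that identifies the equivalence class or gives a uniform sample bound. If sparse noisy parity is hard, it is also the least that permits a running-time exponent independent of the in-degree. The constant in Theorem 3 is very large, and we make no practical claim for the algorithm. We leave open whether three samples suffice in two narrower classes: all variables binary, or all priors having full-dimensional densities.

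## A Faithful Perturbations

**Lemma 3.** *Consider an $(\alpha,\sigma)$-smoothed process for a polytree $\mathcal G$. Suppose all $\beta_i$ and $\xi_{ij}$ take finitely many values and all table entries strictly exceed $\alpha$. Then its three-sample law is a limit of three-sample laws of faithful $(\alpha,\sigma)$-smoothed processes for $\mathcal G$.*

*Proof.* For each $i$, replace the bidirected edges among the copies of $X_i$ by one latent common parent. Call the resulting DAG $\mathcal D$. On observed nodes, d-separation in $\mathcal D$ is m-separation in $\mathrm{ICM}(\mathcal G)$. It suffices to make $u$ and $v$ dependent given $C$ for each of the countably many d-connected triples $(u,v,C)$ with $u,v$ single observed nodes and $C$ finite.

*Step 1: each triple has a witness.* Keep only the finitely many samples involved, and use two values of each variable, named $\pm1$. Give each node $w$ of $\mathcal D$ an independent sign $n_w$ with probability proportional to $e^{n_w}$. Let the value of $w$ be $n_w$ times the product of its parents' values. This is an ICM process. Write $n^A=\prod_{w\in A}n_w$.

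Let $A(y)$ be the set of nodes outside $C$ that have a directed path to $y$, possibly of length zero, avoiding $C$ before its endpoint. Since $\mathcal G$ is a polytree, directed paths in $\mathcal D$ are unique.

Condition on all nodes of $C$ being $+1$. This says that $n_c=n^{A(c)}$ for all $c\in C$, and then each $y\notin C$ has value $n^{A(y)}$. Hence the signs outside $C$ have weight $\exp\sum_{A\in\mathcal A}n^A$, where $\mathcal A$ lists the singletons and the sets $A(c)$.

Cut an active path from $u$ to $v$ at its colliders, and take the top node of each piece. This gives nodes $w_1,\dots,w_r\notin C$ with $w_1\in A(u)$, $w_r\in A(v)$, and $w_l,w_{l+1}\in A(c_l)$ for some $c_l\in C$. Choose a shortest sequence with these properties. It meets $A(u)$ only in $w_1$, meets $A(v)$ only in $w_r$, and meets $A(c_l)$ only in $w_l,w_{l+1}$.

We use the duplication argument of Ginibre (1970). Writing an independent copy of $n$ as $gn$, the conditional covariance of $u$ and $v$ is a positive multiple of

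$$\sum_g(1-g^{A(u)})(1-g^{A(v)})\sum_n n^{A(u)}n^{A(v)}\exp\sum_{A\in\mathcal A}(1+g^A)n^A .$$

Expanding the exponential shows that every inner sum is nonnegative. Take $g=-1$ exactly on $w_1,\dots,w_r$. The prefactor is then $4$. Also, $n^{A(u)}n^{A(v)}$ is the product of the $n^{A(c_l)}$ and of single signs off the sequence, and all these factors have $g^A=1$. So this inner sum is positive, and the covariance is positive.

*Step 2: genericity.* The quantity

$$Q=\mathbb P(u=v=1,C=1)\,\mathbb P(C=1)-\mathbb P(u=1,C=1)\,\mathbb P(v=1,C=1)$$

is a polynomial in the moments, up to some finite order, of the free coordinates of the $\theta_i$. By Step 1 it is not the zero polynomial.

Keep the laws of the $\xi_{ij}$ fixed. Let $\mathcal K_i$ be the polytope of arrays $\beta_i$, with rows summing to one, for which $\theta_i\ge\alpha$ for all values of the weights. It is full-dimensional by the strict inequality. So the moment vectors of laws on $\mathcal K_i$ fill a set with nonempty interior. The moments of $\theta_i$ are an invertible, triangular affine function of those of $\beta_i$. Therefore $Q\ne0$ for some tuple of laws on the $\mathcal K_i$.

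Along the segment from any tuple of laws to this one, $Q$ is a nonzero polynomial. Thus $\{Q\neq0\}$ is open and dense in the compact metrizable space of tuples with the weak topology. By Baire's theorem, faithful tuples are dense. The three-sample law depends continuously on the tuple. ∎

## B Proof of the Impossibility Theorems

Fix $k\ge2$. Put $\varepsilon=1/(20k)$, $\varepsilon'=\varepsilon\sqrt{1-\varepsilon^2}$, $\alpha=2^{-k-1}$ and $\sigma=2^{-k-1}\varepsilon$. Random signs are independent and uniform unless stated otherwise.

### B.1 A reversible edge

For $x,y\in\{\pm1\}$ and random signs $f,g,h$, define a random source and a random channel by

$$\pi(x)=\tfrac12(1+\varepsilon fx),\qquad \Gamma(y\mid x)=\tfrac12(1+\varepsilon' gy+\varepsilon hxy).$$

**Lemma 4.** *The three-sample law of $\pi(x)\Gamma(y\mid x)$ is symmetric in $x$ and $y$.*

*Proof.* Put $\rho=\varepsilon^2$ and $c=\rho(1-\rho)$. For a pair $e=\{r,r'\}\subset[3]$, write $x^e=x_rx_{r'}$. The law, multiplied by $64$, is

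$$\Big(1+\rho\sum_e x^e\Big)\Big(1+\sum_e y^e(c+\rho x^e)\Big).$$

The product of two different $x^e$ is the third one, so this equals

$$1+\rho\sum_e x^e+(c+\rho^2)\sum_e y^e+\rho(1+c)\sum_e x^ey^e+\rho(c+\rho)\sum_{e\ne e'}x^ey^{e'}.$$

Since $c+\rho^2=\rho$, it is symmetric. ∎

### B.2 Proof of Theorem 1

We give the construction for general $k$. Theorem 1 is the case $k=2$.

**The fork.** Let $W\in\{\pm1\}^k$ be a single node with table $\prod_t\pi_t(w_t)$. Give it children $V_1,\dots,V_k$ with tables $\Gamma_t(v_t\mid w_t)$. The $\pi_t$ and $\Gamma_t$ are independent copies of $\pi$ and $\Gamma$. This process is $(\alpha,\sigma)$-smoothed, with weights $\varepsilon h_t/2$, and all entries exceed $\alpha$.

By Lemma 4, the same three-sample law arises if the $V_t$ are sources with tables $\pi_t$ and $W$ has table $\Pi(w\mid v)=\prod_t\Gamma_t(w_t\mid v_t)$. Expand

$$2^k\,\Pi(w\mid v)=1+\sum_{\kappa\in\{0,1,2\}^k\setminus\{0\}}c_\kappa\, s_\kappa\,\chi_\kappa(w,v).$$

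In the term indexed by $\kappa$, coordinate $t$ contributes $1$, $\varepsilon' g_tw_t$ or $\varepsilon h_tw_tv_t$ according as $\kappa_t=0,1,2$. The factor $c_\kappa$ collects the constants, $s_\kappa$ the random signs, and $\chi_\kappa$ the variables. The $s_\kappa$ are centered and orthonormal.

**The collider.** Let $R=2$ with probability $1/8$ and $R=0$ otherwise, so that $\mathbb ER^2=1/2$ and $\mathbb ER^3=1$. Take new random signs $z_\kappa$, with $R$ and the $z_\kappa$ independent of each other and of all earlier signs. Keep the sources $V_t$, and replace $\Pi$ by

$$2^k\,\Psi(w\mid v)=1+\sum_\kappa c_\kappa\big(Rs_\kappa+z_\kappa/\sqrt2\big)\chi_\kappa(w,v).\tag{2}$$

Every $\chi_\kappa$ sums to zero over $w$. Also $\sum_\kappa c_\kappa\le(1+2\varepsilon)^k-1<0.11$. So $\Psi$ is a table with entries exceeding $\alpha$.

The term with $\chi_\kappa=w_tv_t$ gives the edge $V_t\to W$ the independent weight $2^{-k}\varepsilon z_\kappa/\sqrt2$. Hence the collider is $(\alpha,\sigma)$-smoothed.

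The vectors $(s_\kappa)$ and $(Rs_\kappa+z_\kappa/\sqrt2)$ have the same moments up to order three. Both are centered, and both have identity covariance because $\mathbb ER^2+\frac12=1$. In a third moment, every term containing a $z$ vanishes, and the remaining term is multiplied by $\mathbb ER^3=1$.

The three-sample law depends only on these moments, so the fork and the collider share it. Applying Lemma 3 to both processes proves the second statement. ∎

### B.3 Proof of Theorem 2

The nodes are $W$ and binary variables $V_{t,l}$, for $t\in[k]$ and $l\in[m]$. Given $\ell$, the nodes $V_{t,\ell_t}$ are sources with tables distributed as $\pi$, and they are the parents of $W$. Every other $V_{t,l}$ is a child of $W$, with its own copy of $\Gamma(\cdot\mid w_t)$. The v-structures at $W$ determine $\ell$ and force every orientation.

Give $W$ the table (2), with one change: the sign $z_*$ indexed by $*=(2,\dots,2)$ has mean $\eta=2^{-k-1}$. Since $k\ge2$, this sign is not an edge weight, and the process is $(\alpha,\sigma)$-smoothed.

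Call its three-sample law $Q_\ell$. Let $P_\ell$ be a faithful process from Lemma 3 whose three-sample law is within $\min\{\zeta,\eta\varepsilon^k/20\}$ of $Q_\ell$.

**Likelihood ratios.** Let $Q_0$ be the three-sample law of the fork in which all $V_{t,l}$ are children of $W$. By §B.2, setting $\eta=0$ would give $Q_\ell=Q_0$ for every $\ell$. The law $Q_0$ is invariant under *flipping* any one node $V_{t,l}$, that is, negating it in all three samples.

Let $H^\pm$ be the three-sample kernel of (2) given $z_*=\pm1$, and put $\Omega=(H^+-H^-)/(H^++H^-)$. Then $|\Omega|\le1$. With bold letters denoting triples,

$$\frac{dQ_\ell}{dQ_0}=1+\eta\,\Omega_\ell,\qquad \Omega_\ell=\Omega(\mathbf w,\mathbf v_{1,\ell_1},\dots,\mathbf v_{k,\ell_k}).\tag{3}$$

In (2), negating $v_t$ has the same effect as negating $h_t$ and every $z_\kappa$ with $\kappa_t=2$. This includes $z_*$, so the flip exchanges $H^+$ and $H^-$. Thus $\Omega$ is odd in each of its $k$ binary triples.

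**Part 1.** In one sample from $Q_\ell$, the statistic $\prod_t W_tV_{t,\ell'_t}$ has mean $\eta\varepsilon^k/\sqrt2$ if $\ell'=\ell$. Otherwise it has mean zero, as flipping a node $V_{t,\ell'_t}$ with $\ell'_t\ne\ell_t$ shows. Passing to $P_\ell$ changes these means by at most $\eta\varepsilon^k/10$. Hoeffding's inequality and a union bound over the $m^k$ candidates finish the proof.

**Part 2.** The same flip shows that the $\Omega_\ell$ are orthogonal in $L^2(Q_0)$. By (3) and Bessel's inequality, every query $F$ satisfies

$$\sum_\ell(\mathbb E_{Q_\ell}F-\mathbb E_{Q_0}F)^2\le1.$$

Passing to $P_\ell$ changes a mean by at most $2\zeta\le\tau/2$. So $\mathbb E_{Q_0}F$ is a valid answer for all but $4/\tau^2$ secrets.

Let the oracle give this answer whenever it is valid, and fix the algorithm's random bits. With $q$ queries, the algorithm gives one and the same output on all but $4q/\tau^2$ secrets. Averaging over the random bits, success requires $4q/\tau^2+1\ge\frac23m^k$. Since $m^k\ge4$, we get $q\ge\tau^2m^k/12$.

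**Part 3.** Let $\omega_1,\dots,\omega_4$ be the odd characters of $\{\pm1\}^3$. Since $\Omega$ is odd in each triple,

$$\Omega(\mathbf w,\mathbf v_1,\dots,\mathbf v_k)=\sum_{r\in[4]^k}b_r(\mathbf w)\prod_t\omega_{r_t}(\mathbf v_t).$$

Parseval's identity and Cauchy–Schwarz give $\sum_r|b_r(\mathbf w)|\le2^k$.

Given an example $(x,y)$, draw $(\mathbf w,\mathbf v)$ from $Q_0$. Select $r$ with probability $2^{-k}|b_r(\mathbf w)|$. If no $r$ is selected, output the draw unchanged. Otherwise, obtain $\tilde x$ from $x$ by multiplying its first row by $y\operatorname{sign}b_r(\mathbf w)$. Flip each node as needed to make $\omega_{r_t}(\mathbf v_{t,l})=\tilde x_{t,l}$, and output the result.

Relative to the uniform law, $\tilde x$ has density $1+\frac12\operatorname{sign}b_r(\mathbf w)\prod_t\tilde x_{t,\ell_t}$. Under $Q_0$, the signs $\omega_{r_t}(\mathbf v_{t,l})$ are independent and uniform given $\mathbf w$ and the pairs $\{\pm\mathbf v_{t,l}\}$. Averaging over $r$, the output has density $1+2^{-k-1}\Omega_\ell$ relative to $Q_0$. By (3), its law is $Q_\ell$. ∎

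### B.4 Proof of Proposition 1

For variables valued in sign cubes, write a table in characters as

$$\theta(y\mid x)=|\mathcal Y|^{-1}\Big(1+\sum_{\chi\ne1}\sum_{\chi'}g_{\chi\chi'}\,\chi(y)\chi'(x)\Big).$$

Take the $g_{\chi\chi'}$ independent, centered and uniform on intervals, with small variances $c_{\chi\chi'}>0$. This prior is smoothed and has a bounded density.

Let $D_Y=Y_1Y_2$ be the coordinatewise product of the two samples. Relative to the uniform law, the two-sample kernel is $1+\sum c_{\chi\chi'}\chi(D_Y)\chi'(D_X)$. So it suffices to find a law of $(D_A,D_B,D_W)$ that factorizes over both graphs, with all such coefficients small and positive.

In this subsection $\varepsilon>0$ is sufficiently small. Let $I=\mathbf 1\{D_W=(1,1)\}=\frac14\sum_\chi\chi(D_W)$, and take the density

$$\big(1+\varepsilon(4I-1)\big)(1+\varepsilon ID_A)(1+\varepsilon ID_B).$$

This has the required form for the fork.

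For the other order, put $p=(1+3\varepsilon)/4$ and $h=\varepsilon(D_A+D_B)+\varepsilon^2D_AD_B$. Then $(D_A,D_B)$ has density $1+ph$. Hence $\mathbb ED_A=p\varepsilon$ and

$$\mathbb E[D_B\mid D_A]=p\varepsilon\,\frac{1-p\varepsilon^2+\varepsilon(1-p)D_A}{1-p^2\varepsilon^2}.$$

Finally, $D_W$ has conditional density $1+\psi\sum_{\chi\ne1}\chi(D_W)$, where

$$\psi=\frac13\Big(\frac{4p(1+h)}{1+ph}-1\Big)=\varepsilon+\frac43p(1-p)(h-ph^2)+O(\varepsilon^3).$$

The coefficients of $1,D_A,D_B,D_AD_B$ in $\psi$ are asymptotic to $\varepsilon,\ \varepsilon/4,\ \varepsilon/4,\ \varepsilon^2/8$. So all coefficients in this factorization are also small and positive. ∎

## C Proof of the Four-Sample Lemmas

Each variable takes at most $1/\alpha$ values. Any assignment to $r$ variables has probability at least $\alpha^r$ under $p_\theta$, and this remains true after intervening on another variable.

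### C.1 Proof of Lemma 1

Fix a value $s$ of $X_C$. By (1), it suffices to bound the mean square of one minor $G=M_{++}M_{--}-M_{+-}M_{-+}$ of the table $p_\theta(X_a,X_b,s)$.

*An edge $a\to b$.* Choose rows $x^\pm$ with $\varphi_{ba}(x^\pm)=\pm1$, and columns $y^\pm$ with $\pm u_{ba}(y^\pm)\ge1$. Condition on all randomness in $\theta$ except $\xi=\xi_{ba}$. For $e,e'\in\{\pm\}$, the entry $M_{ee'}$ is affine in $\xi$, with slope

$$\varphi_{ba}(x^e)\,u_{ba}(y^{e'})\;p_\theta\big(X_a=x^e,X_C=s\mid \mathrm{do}(X_b=y^{e'})\big).$$

This slope has sign $ee'$ and magnitude at least $\alpha^{k+1}$. On the convex hull of the support of $\xi$, each entry is at least $\alpha^{k+2}$. Hence $dG/d\xi\ge4\alpha^{2k+3}$ there. Comparing two independent copies of $\xi$ gives $\operatorname{Var}G\ge16\alpha^{4k+6}\sigma^2\ge\gamma$.

*A common child $c\in C$.* Choose rows and columns on which $\varphi_{ca}$ and $\varphi_{cb}$ take both signs. Condition on all randomness except $\xi_{ca}$ and $\xi_{cb}$. With $u=u_{ca}(s_c)$ and $u'=u_{cb}(s_c)$,

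$$M_{ee'}=M^0_{ee'}+q_{ee'}\,(eu\,\xi_{ca}+e'u'\,\xi_{cb}),$$

where $M^0_{ee'}$ is constant and $q_{ee'}\ge\alpha^{k+1}$ is a probability under $\mathrm{do}(X_c=s_c)$.

So $G$ is a quadratic in which $\xi_{ca}\xi_{cb}$ has coefficient $-2uu'(q_{++}q_{--}+q_{+-}q_{-+})$. The product of the two centered weights is orthogonal to all functions of either weight alone. Therefore $\mathbb EG^2\ge16\alpha^{4k+4}\sigma^4\ge\gamma$. ∎

### C.2 Proof of Lemma 2

On $E_S$, let $s$ be the common value of $X_S$. Given $\theta$ and $s$, the four samples are i.i.d. from $p'=p_\theta(\cdot\mid X_S=s)$. By (1),

$$D(j\mid S)=2\,\mathbb E\big[\mathrm{mn}(p'(X_i,X_j))\,\big|\,E_S\big].\tag{4}$$

If $S$ has length at most $T$, convexity gives $\mathbb P(E_S)=\mathbb E\sum_sp_\theta(s)^4\ge\alpha^{3T}$.

**Part 1.** Suppose $\mu(j\mid S)\ge\alpha^4/4$. Let $r=p'(\varphi_{ij}(X_j)=1)$. Considering a pattern $z$ with signs $+,+,-,-$ gives $\mathbb E[r^2(1-r)^2\mid E_S]\ge\alpha^4/4$.

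The law of the non-descendants of $i$ does not involve $\theta_i$. So given $E_S$, the weight $\xi_{ij}$ keeps its law and is independent of $s$ and of the other randomness in $\theta$.

Fix a value $y$ of $X_i$. The $p'$-covariance of $\mathbf 1\{X_i=y\}$ and $\mathbf 1\{\varphi_{ij}(X_j)=1\}$ is affine in $\xi_{ij}$, with slope $2u_{ij}(y)\,r(1-r)$. Its mean square given $E_S$ is therefore at least $\sigma^2\alpha^4$. This covariance is a signed sum of at most $\alpha^{-3}$ distinct minors. Cauchy–Schwarz and (4) give $D(j\mid S)\ge2\sigma^2\alpha^7=2\lambda$.

**Part 2.** Write $Z_j=(X_{j;1},\dots,X_{j;4})$. Suppose $h$ nodes have patterns $z_j$ with $\mathbb P(Z_j=z_j\mid E_S)\le\alpha^4/2$. Sum over these nodes in topological order:

$$M=\sum_j\Big(\mathbf 1\{Z_j=z_j\}-\mathbb P\big(Z_j=z_j\mid\theta,\ (Z_l)_{l\text{ before }j}\big)\Big).$$

The summands are martingale differences, so $\mathbb EM^2\le h/4$. Each subtracted probability is at least $\alpha^4$, so $\mathbb E[M\mid E_S]\le-h\alpha^4/2$. Hence $\alpha^{3T}h^2\alpha^8/4\le h/4$, which gives $h\le L$.

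**Part 3.** Let $U$ be the fraction of nodes of $J$ on which all four samples agree. For $S$ uniform in $J^t$, the overall probability of $E_S$ is $F_t=\mathbb EU^t$. Let $\mathbb P_t$ be the joint law of $S$, $\theta$ and the samples, conditioned on $E_S$. Under it, the law of the samples is reweighted by $U^t/F_t$.

Put $a_t=F_{t+1}/F_t\in(0,1]$. Then

$$0\le\operatorname{Var}_t(U)=a_t(a_{t+1}-a_t)\le a_{t+1}-a_t.$$

The right side telescopes, so some $t<T$ has $\operatorname{Var}_t(U)\le1/T$. Fix this $t$. If $v$ is the standard deviation of $U$ given $(S,\theta,s)$, then $\mathbb E_tv^2\le1/T$.

Now fix $(S,\theta,s)$. Put $\pi_y=p'(X_i=y)$, which is at least $\alpha$ because $S$ contains no descendant of $i$. Put $P_{jy}(x)=p'(X_j=x\mid X_i=y)$, $P_j(x)=p'(X_j=x)$, and

$$V_{jx}=\sum_y\pi_y\big(P_{jy}(x)-P_j(x)\big)^2.$$

The event $B_y$ that all four copies of $X_i$ equal $y$ has probability $\pi_y^4$. By Cauchy–Schwarz, $|\mathbb E[U\mid B_y]-\mathbb EU|\le v/\pi_y^2$. Averaging with weights $\pi_y$ gives

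$$\frac v{\alpha^2}\ \ge\ \operatorname*{avg}_{j\in J}\sum_x\Big(\sum_y\pi_yP_{jy}(x)^4-P_j(x)^4\Big)\ \ge\ \operatorname*{avg}_{j\in J}\sum_xV_{jx}^2.\tag{5}$$

The last step uses $\sum_y\pi_yP_{jy}(x)^4\ge(P_j(x)^2+V_{jx})^2$.

The matrix with rows $P_{jy},P_{jy'}$ has the same minors as the matrix with rows $P_{jy},P_{jy'}-P_{jy}$. By Lagrange's identity, their squares sum to at most $\|P_{jy}-P_{jy'}\|_2^2$. Therefore

$$\mathrm{mn}(p'(X_i,X_j))\le\sum_{y<y'}\pi_y\pi_{y'}\|P_{jy}-P_{jy'}\|_2^2=\sum_xV_{jx}.$$

By (5) and Cauchy–Schwarz, the average of the right side over $j$ is at most $\alpha^{-3/2}v^{1/2}$. With (4), this yields

$$\mathbb E_t\operatorname*{avg}_{j\in J}D(j\mid S)\le2\alpha^{-3/2}T^{-1/4}\le\lambda/16.$$

So the average is at most $\lambda/8$ with $\mathbb P_t$-probability at least $1/2$. Under $\mathbb P_t$, the law of $S$ has density $\mathbb P(E_S)/F_t\le\alpha^{-3T}$ relative to the uniform law. The event therefore has uniform probability at least $\alpha^{3T}/2$. This value of $t$ is drawn with probability $1/T$. ∎

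## D Algorithm

Hats denote empirical versions computed from the environments.

**Algorithm 1.** Start with $V=[d]$. Repeat the following until $V$ is empty.

- **Step 1 (screen).** For each $i\in V$, set $J_i=V\setminus\{i\}$. Run at most $\lceil8p_0^{-1}\log_2(2d/\delta)\rceil$ rounds, stopping once $|J_i|\le4L$. In each round, draw $t$ and $S\in J_i^t$ as in Lemma 2(3). Keep only the nodes $j$ with $\hat D(j\mid S)\ge\lambda$ or $\hat\mu(j\mid S)\le3\alpha^4/8$.
- **Step 2 (verify).** Among all $i$ with $|J_i|\le4L$ and all $B\subseteq J_i$ with $|B|\le k$, find a pair that passes both tests below. Abort if there is none.
  - (a) $\hat\Delta(i,j\mid B)<\gamma/2$ for every $j\in V\setminus(B\cup\{i\})$.
  - (b) $\hat\Delta(a,b\mid C)>\gamma/2$ for all distinct $a,b\in B\cup\{i\}$ and all $C\subseteq(B\cup\{i\})\setminus\{a,b\}$ with $i\in C\cup\{a,b\}$.
- **Step 3 (remove).** Output the edges from $B$ to $i$, and delete $i$ from $V$.

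### D.1 Proof of Theorem 3

**Estimation and cost.** Every statistic involves at most $\max(T,k)+2$ nodes, and every denominator is at least $\alpha^{3T}$. Apply Hoeffding's inequality and a union bound to $n=O(\log(d/\delta))$ environments. With probability at least $1-\delta/2$, all possible $\hat\Delta$, $\hat D$ and $\hat\mu$ are within $\gamma/4$, $\lambda/2$ and $\alpha^4/8$ of their respective values. Assume this event from now on.

There are at most $d^2$ screenings, each with $O(\log(d/\delta))$ rounds of cost $O(dn)$. Each leaves $O(1)$ sets $B$ to verify, at cost $O(dn)$ per set. This gives the stated running time.

**Invariant.** Fix a topological order of $\mathcal G$, and let $\mathcal H=\mathcal G[V]$ be the induced subgraph. We maintain that, for almost every $\theta$, the marginal of $p_\theta$ on $V$ is Markov to $\mathcal H$. In particular, $\Delta$ vanishes on every d-separation of $\mathcal H$.

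**Some pair passes.** Let $i$ be the last node of $V$, so that Lemma 2 applies to $J_i$. By part 1 of that lemma, screening never discards a parent of $i$.

By parts 2 and 3 and Markov's inequality, each round leaves at most $|J_i|/4+L$ nodes with conditional probability at least $p_0$. Such a round halves $J_i$ whenever $|J_i|>4L$. A Chernoff bound shows that screening reaches $|J_i|\le4L$ except with probability $\delta/(2d)$.

Let $B$ be the set of parents of $i$ in $\mathcal H$. Test (a) passes by the invariant, and test (b) passes by Lemma 1. So the algorithm aborts with total probability at most $\delta/2$.

**Every passing pair is valid.** Suppose $(i,B)$ passes. All graphical terms below refer to $\mathcal H$.

By (a) and Lemma 1, $B$ contains every neighbor of $i$. In particular it contains every child of $i$. Applying (a) and Lemma 1 again, it contains every other parent of such a child.

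Suppose some $a\in B$ is not adjacent to $i$. Restrict $\mathcal H$ to the nodes up to the later of $a$ and $i$. The Markov blanket $C$ of $i$ in this ancestral subgraph lies in $B\setminus\{a\}$. Then $\Delta(i,a\mid C)=0$, contradicting (b). So $B$ is exactly the set of neighbors of $i$.

Let $z$ be a child of $i$. Its parent set contains $i$ and lies in $B\cup\{i\}$. If some $b\in B$ preceded $z$ without being its parent, then $\Delta(z,b\mid\mathrm{PA}_z)=0$, again contradicting (b). Thus the children $z_1,\dots,z_r$ of $i$, listed in order, satisfy

$$\mathrm{PA}_{z_l}=\mathrm{PA}_i\cup\{i,z_1,\dots,z_{l-1}\}.$$

Reversing an edge $x\to y$ with $\mathrm{PA}_y=\mathrm{PA}_x\cup\{x\}$ gives a Markov equivalent DAG (Chickering, 1995). We may therefore reverse $i\to z_1,\dots,i\to z_r$ in turn. The result is equivalent to $\mathcal H$, has $i$ as a sink with parents $B$, and agrees with $\mathcal H$ on $V\setminus\{i\}$. So deleting $i$ preserves the invariant.

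Finally, adding the same sink with the same parents to two Markov equivalent DAGs preserves equality of their skeletons and v-structures. By induction on $|V|$, the output is Markov equivalent to $\mathcal G$. ∎
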